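\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\def\mc{\mathcal}
\def\mb{\mathbb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\LARGE\bf Digital Control of Negative Imaginary Systems Using Coupled Multi-HIGS: The Exact Limit on Cross-Channel Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the diagonal gain matrix of a discrete-time multi-channel hybrid integrator-gain system (multi-HIGS) can be relaxed in the control of negative imaginary (NI) systems. For $p\geq2$ bimodal or trimodal channels and an invertible gain matrix $K$, the controller is step-advanced NI if and only if $K$ is symmetric and satisfies $2^p$ explicit matrix inequalities. Under this condition and the usual DC gain condition, the loop is Lyapunov stable for the same linear NI plants as in the diagonal case, and exponentially stable if the inequalities are strict. If the condition fails, then for every prescribed positive definite DC gain we construct a sampled undamped structure for which the loop diverges exponentially. For two channels, the largest permissible normalized cross gain is $\sqrt{1-(1+a)^{-2}}$, where $a$ is the smaller ratio of discrete integrator frequency to gain value. With the continuous-time parameters fixed, this margin vanishes as the square root of the sampling period. In the trimodal case, the same limit is forced, to leading order, by structures with at most $3p$ modes whose frequencies stay bounded as the sampling rate grows.
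\end{abstract}

\section{INTRODUCTION}

Negative imaginary (NI) systems theory \cite{lanzon,petersen} gives robust controllers for flexible structures with collocated force actuators and position sensors. Its main attraction is that stability follows from a condition on the DC gain, whatever the number and location of the resonances. For linear controllers, the theory places no restriction on the strength of the coupling between channels. For example, a multivariable integral resonant controller may have any positive definite DC gain matrix \cite{petersen}.

The hybrid integrator-gain system (HIGS) \cite{deenen} is an integrator whose output is confined to a sector. Its describing function has less phase lag than a linear integrator. A parallel connection of such elements is called a multi-HIGS. In continuous time, it is a nonlinear NI system and can stabilize multi-input multi-output NI plants \cite{shiCT}.

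Two discrete-time versions of the HIGS are available: the bimodal HIGS \cite{sharif22} and the trimodal HIGS \cite{sharif24}. They can be analyzed using the framework of \cite{shiZOH}, in which a zero-order hold NI (ZOH-NI) plant is controlled by a step-advanced NI (SANI) controller. The single-channel bimodal case is treated in \cite{shiECC}. Recently, Shi, Dadkhah, Petersen and Moheimani \cite{source} proved that both types of multi-HIGS asymptotically stabilize a minimal linear ZOH-NI plant $G(z)$ with no pole at $z=1$, provided that $0<\omega_i\leq\kappa_i$ and
\begin{equation}\label{eq:dc}
K^{-1}-G(1)>0.
\end{equation}
Here, the $\omega_i$ are the integrator frequencies and $K=\diag\{\kappa_1,\dots,\kappa_p\}$ contains the gain values. They applied this result to a force sensor with two mechanically coupled stages.

In \cite{shiCT,source}, the matrix $K$ is diagonal, although \eqref{eq:dc} makes sense for every symmetric $K>0$. A full matrix arises when the HIGS outputs pass through the static decoupler $G(1)^{-1}$, or through actuators with crosstalk. If the HIGS elements are replaced by identical linear lags, then \eqref{eq:dc} guarantees stability for every such $K$ (see Remark~\ref{rem:linear}). It is therefore natural to ask for which matrices the theorems of \cite{source} remain true.

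We show that the answer is given by the inequalities
\[
K+\Theta K+K\Theta\geq0,
\]
where $\Theta$ ranges over the diagonal matrices whose $i$-th entry is $0$ or $\kappa_i/\omega_i$. For an invertible symmetric $K$, these inequalities and \eqref{eq:dc} imply Lyapunov stability, and their strict versions imply exponential stability (Theorem~\ref{thm:stab}). If one inequality fails, or if $K$ is not symmetric, then the controller destabilizes a sampled undamped structure whose DC gain can be any positive definite matrix, however small (Theorem~\ref{thm:nec}). The boundary is the same for the bimodal and trimodal HIGS. The permissible normalized cross gain is of order $\sqrt{T_s}$ when the continuous-time parameters are fixed and the sampling period $T_s$ decreases. Hence, the diagonal assumption can be relaxed at each sampling rate, but it cannot be relaxed at all in a result that is to hold at every sampling rate.

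Our sufficiency proof uses the Lyapunov function of \cite{source}, together with a sharper description of one HIGS step. Most of the work lies in the converse. Converse NI theorems are known for loops of linear systems \cite{khong}. With a nonlinear controller, a violation of the dissipation inequality is not enough, since a linear plant cannot move energy from one frequency to another. We therefore construct periodic motions in which the controller supplies energy at every harmonic of its input, and then fit a plant to them. Interpolation of periodic data is used by Seiler and Carrasco \cite{seiler} to obtain counterexamples to the Kalman conjecture. They construct the nonlinearity for a given linear system, whereas here the nonlinearity is given.

Section~\ref{sec:pre} collects the background on NI systems. Section~\ref{sec:suf} introduces the coupled multi-HIGS and proves the stability result. Section~\ref{sec:nec} proves the converse, and Section~\ref{sec:fast} treats fast sampling. Section~\ref{sec:app} applies the results to two-channel controllers, and Section~\ref{sec:con} gives conclusions.

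Notation: $j$ is the imaginary unit, and $(\cdot)^\top$ and $(\cdot)^*$ are the transpose and the conjugate transpose. The $i$-th entry of a vector $e_k$ is $e_k^{[i]}$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Inequalities between symmetric matrices refer to definiteness. Throughout, $p\geq2$.

\section{PRELIMINARIES}\label{sec:pre}

This section recalls the definitions of \cite{shiZOH} and describes the plants used in our counterexamples. Consider the system
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with $x_k\in\mb R^n$, $u_k,y_k\in\mb R^p$ and transfer matrix $G(z)$.

\begin{definition}[ZOH-NI]\cite{shiZOH}
The system \eqref{eq:plant} is ZOH-NI if some positive definite function $V$ satisfies $V(x_{k+1})-V(x_k)\leq u_k^\top(y_{k+1}-y_k)$ for all $x_k$ and $u_k$.
\end{definition}

\begin{lemma}\label{lem:NI}\cite{shiZOH}
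Let $\det(I-A)\neq0$. Then \eqref{eq:plant} is ZOH-NI with a positive definite quadratic storage function if and only if some $P=P^\top>0$ satisfies
\[
A^\top PA\leq P,\qquad C=B^\top(I-A)^{-\top}P.
\]
\end{lemma}

In this case, $\frac12x^\top Px$ is a storage function and $G(1)=CP^{-1}C^\top$. We call a plant \emph{admissible} if it is minimal and satisfies the conditions of Lemma~\ref{lem:NI}. These are the plants considered in \cite{source}.

\begin{definition}[SANI]\cite{shiZOH}
A system with state $\widetilde x_k$, input $e_k$ and output $\widehat h(\widetilde x_{k+1})$, where $\widehat h$ is continuous, is SANI if some continuous positive definite function $\widehat V$ satisfies
\[
\widehat V(\widetilde x_{k+1})-\widehat V(\widetilde x_k)\leq e_k^\top\bigl(\widehat h(\widetilde x_{k+1})-\widehat h(\widetilde x_k)\bigr)
\]
for all $\widetilde x_k$ and $e_k$.
\end{definition}

Let $s(z)=(z-1)/(z+1)$. For $0<\theta<\pi$, define
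\begin{equation}\label{eq:g}
\begin{split}
g_\theta(z)&=\frac{(1-\cos\theta)(z+1)}{z^2-2z\cos\theta+1}\\
&=\frac{2}{z+1}\cdot\frac{1}{1+s(z)^2\cot^2(\theta/2)}.
\end{split}
\end{equation}
This is the ZOH discretization of an undamped mode with unit DC gain and natural frequency $\theta/T_s$.

\begin{definition}
An \emph{undamped structure} is a finite sum $G(z)=\sum_lR_lg_{\theta_l}(z)$ with real symmetric $R_l\geq0$ and distinct $\theta_l\in(0,\pi)$. It has $\operatorname{rank}R_l$ \emph{modes} at the frequency $\theta_l$.
\end{definition}

Every nonzero undamped structure has an admissible realization. To see this, write $R_l=F_lF_l^\top$ with $F_l$ of full column rank, and set
\[
A_l=\begin{bmatrix}\cos\theta_l\,I&\sin\theta_l\,I\\-\sin\theta_l\,I&\cos\theta_l\,I\end{bmatrix},\qquad C_l=\begin{bmatrix}F_l&0\end{bmatrix},
\]
and $B_l=(I-A_l)C_l^\top$. These blocks are minimal and have disjoint spectra. Their parallel connection realizes $G$ and satisfies Lemma~\ref{lem:NI} with $P=I$.

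\section{COUPLED DISCRETE-TIME MULTI-HIGS AND NI CONTROL}\label{sec:suf}

In this section, we define a multi-HIGS with a full gain matrix. We then give a condition for its SANI property and prove closed-loop stability under this condition.

\subsection{Coupled multi-HIGS model}

Consider a HIGS with unit gain value, rate $a>0$, input $e_k$ and output $w_k$. Its state at step $k$ is $w_{k-1}$, and its candidate integrator value is
\[
c_k=w_{k-1}+ae_k.
\]
If $c_k$ lies in the closed interval between $0$ and $e_k$, then $w_k=c_k$ (integrator mode). Otherwise, the bimodal HIGS sets $w_k=e_k$ (gain mode). The trimodal HIGS instead takes the endpoint of the interval nearest to $c_k$, which is either $e_k$ (gain mode) or $0$ (zeroing mode). The HIGS of \cite{source} with parameters $\kappa$ and $\omega$ has output $\kappa w_k$, where $a=\omega/\kappa$.

Let $\mc H$ denote the update map of $p$ such channels with rates $a_1,\dots,a_p>0$, either all bimodal or all trimodal. Multiplying the state and input of a channel by a real number multiplies its output by the same number. The \emph{coupled multi-HIGS} is
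\begin{equation}\label{eq:ctrl}
w_k=\mc H(w_{k-1},e_k),\qquad u_k=Kw_k,
\end{equation}
where $K\in\mb R^{p\times p}$ is invertible. The loop with \eqref{eq:plant} is closed by $e_k=y_k$. The controllers of \cite{source} are those with $K=\diag\{\kappa_i\}$ and $a_i=\omega_i/\kappa_i$. Unless one type is named, each statement below holds for both types.

For $\Theta=\diag\{\tau_1,\dots,\tau_p\}$, let
\[
\Lambda(\Theta)=K+\Theta K+K\Theta.
\]

\begin{definition}\label{def:cc}
The controller \eqref{eq:ctrl} satisfies the \emph{coupling condition} if $K=K^\top$ and $\Lambda(\Theta)\geq0$ for all $2^p$ choices of $\tau_i\in\{0,1/a_i\}$. The condition is \emph{strict} if all of these matrices are positive definite.
\end{definition}

Taking $\Theta=0$ shows that the coupling condition implies $K>0$. Since $\Lambda$ is affine, the inequalities extend to all $\tau_i\in[0,1/a_i]$.

\subsection{SANI property}

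Define the increment $\Delta_k=w_k-w_{k-1}$ and the deficit $d_k=e_k-w_k$.

\begin{lemma}\label{lem:step}
At every step, $d_k=\Theta_k\Delta_k$ for some diagonal matrix $\Theta_k$ whose $i$-th entry lies in $[0,1/a_i]$.
\end{lemma}
\begin{IEEEproof}
Consider one channel. If $d_k=0$, take $\tau=0$. This covers the gain mode and the case $e_k=0$. Now let $e_k\neq0$.

\noindent\textbf{Case 1 (integrator mode):} Here $\Delta_k=ae_k$ and $d_k/e_k\in[0,1]$. Hence $d_k/\Delta_k\in[0,1/a]$.

\noindent\textbf{Case 2 (zeroing mode):} Here $d_k=e_k$ and $\Delta_k=ae_k-c_k$, with $c_ke_k<0$. Hence $\Delta_k/d_k>a$.
\end{IEEEproof}

\begin{theorem}\label{thm:sani}
Under the coupling condition, the controller \eqref{eq:ctrl} is SANI with the storage function $\widehat V(w)=\frac12w^\top Kw$.
\end{theorem}
\begin{IEEEproof}
Since $K$ is symmetric, $\widehat V(w_k)-\widehat V(w_{k-1})=(w_k-\frac12\Delta_k)^\top K\Delta_k$. By Lemma~\ref{lem:step},
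\begin{equation}\label{eq:diss}
\begin{split}
&e_k^\top K\Delta_k-\widehat V(w_k)+\widehat V(w_{k-1})\\
&\quad=(d_k+\tfrac12\Delta_k)^\top K\Delta_k=\tfrac12\Delta_k^\top\Lambda(\Theta_k)\Delta_k,
\end{split}
\end{equation}
which is nonnegative.
\end{IEEEproof}

\subsection{Control of NI systems using coupled multi-HIGS}

\begin{theorem}\label{thm:stab}
Suppose that \eqref{eq:ctrl} satisfies the coupling condition and that the plant is admissible and satisfies \eqref{eq:dc}. Then the closed loop is Lyapunov stable. If the coupling condition is strict, then the closed loop is globally exponentially stable.
\end{theorem}
\begin{IEEEproof}
Following \cite{source}, let
\[
W_k=\tfrac12x_k^\top Px_k+\widehat V(w_{k-1})-y_k^\top Kw_{k-1}.
\]
This quadratic form in $(x_k,w_{k-1})$ is positive definite, because $P>0$ and
\[
K-KCP^{-1}C^\top K=K\bigl(K^{-1}-G(1)\bigr)K>0.
\]
The ZOH-NI inequality and \eqref{eq:diss} give
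\begin{equation}\label{eq:dW}
W_{k+1}-W_k\leq-\tfrac12\Delta_k^\top\Lambda(\Theta_k)\Delta_k\leq0,
\end{equation}
which proves Lyapunov stability.

Suppose now that the condition is strict. By \eqref{eq:dW} and Lemma~\ref{lem:step}, there is a constant $\varepsilon_1>0$ such that
\[
W_k-W_{k+1}\geq\varepsilon_1\bigl(\|\Delta_k\|^2+\|d_k\|^2\bigr).
\]
Regard $x_0,w_{-1},w_0,\dots,w_n$ as free variables, and set $x_{k+1}=Ax_k+BKw_k$ and $d_k=Cx_k-w_k$. We claim that the linear map from these variables to $(\Delta_k,d_k)_{k=0}^n$ is injective.

On its kernel, all $w_k$ equal one vector $w$, and $Cx_k=w$ for $0\leq k\leq n$. Thus $CA^k(x_1-x_0)=0$ for $0\leq k<n$, and observability gives $x_1=x_0$. Therefore $x_0=(I-A)^{-1}BKw$ and $(K^{-1}-G(1))Kw=0$. By \eqref{eq:dc}, $w=0$ and $x_0=0$, which proves the claim.

It follows that $W_0-W_{n+1}\geq\varepsilon_2W_0$ for a constant $\varepsilon_2\in(0,1)$ that does not depend on the solution. Time invariance and \eqref{eq:dW} now give exponential stability.
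\end{IEEEproof}

A positive diagonal $K$ satisfies the strict condition for all $a_i>0$. Hence, Theorem~\ref{thm:stab} contains both stability theorems of \cite{source}.

\begin{remark}\label{rem:linear}
For identical linear lags $\Delta_k=a(e_k-w_k)$, we have $\Theta_k=I/a$ and $\Lambda(\Theta_k)=(1+2/a)K$. The same proof then applies to every symmetric $K>0$. The coupling condition arises because different HIGS channels can be in different modes.
\end{remark}

\section{NECESSITY OF THE COUPLING CONDITION}\label{sec:nec}

In this section, we show that the coupling condition cannot be weakened. We first study periodic motions of the controller. Next, we construct an unstable loop from a motion that supplies energy at every harmonic of its input. Finally, we find such a motion whenever the coupling condition fails.

\subsection{Cycles of the multi-HIGS}

For even $N$, let $\mc P_N$ be the finite-dimensional space of sequences $v\colon\mb Z\to\mb R^p$ with $v_{k+N}=-v_k$. Let $Z_N=\{z\mid z^N=-1,\ \im z>0\}$. Each $v\in\mc P_N$ has the expansion
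\[
v_k=\sum_{z\in Z_N}\re\bigl(\hat v(z)z^k\bigr),\qquad \hat v(z)=\frac2N\sum_kv_kz^{-k},
\]
where the last sum is over any $N$ consecutive integers.

A \emph{cycle} is a pair $e,w\in\mc P_N$ with $w_k=\mc H(w_{k-1},e_k)$ for all $k$. Its \emph{power} at $z\in Z_N$ is
\[
\Pi(z)=\re\bigl[(z-1)\bigl(K\hat w(z)\bigr)^*\hat e(z)\bigr].
\]
If $f_k=\re(\hat e(z)z^k)$ and $\langle\cdot\rangle$ is the mean over a period, then
\begin{equation}\label{eq:power}
\tfrac12\Pi(z)=\bigl\langle(Kw_k)^\top(f_{k+1}-f_k)\bigr\rangle.
\end{equation}
Thus $\Pi(z)$ measures the energy delivered to the plant at this harmonic.

\begin{definition}
A cycle $(e,w)$ is \emph{pumping} if $e\neq0$ and $\Pi(z)>0$ whenever $\hat e(z)\neq0$. It is \emph{regular} if there is a continuous $\mc P_N$-valued map $\Phi$, defined near $(e,1)$ in $\mc P_N\times\mb R$, such that $\Phi(e,1)=w$ and $\xi=\Phi(v,r)$ satisfies
\begin{equation}\label{eq:scaled}
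\xi_k=\mc H(\xi_{k-1}/r,v_k)\quad\text{for all }k.
\end{equation}
\end{definition}

By homogeneity, \eqref{eq:scaled} says that $r^k\xi_k$ is a response to the input $r^kv_k$.

\begin{lemma}\label{lem:reg}
(i) For the trimodal HIGS, every $e\in\mc P_N$ belongs to a unique cycle, and this cycle is regular. (ii) For the bimodal HIGS, a cycle is regular if, in each channel, $c_k\neq0$ for all $k$ and $|c_m|>|e_m|$ for some $m$.
\end{lemma}
\begin{IEEEproof}
It suffices to consider one channel.

(i) Let $F(\xi_0;v,r)$ be the result of $N$ steps of \eqref{eq:scaled}. This function is jointly continuous and is nondecreasing in $\xi_0$. Since $\mc H$ is odd, the antiperiodic solutions correspond to the zeros of $\xi_0+F(\xi_0;v,r)$. The latter function is strictly increasing and onto. Hence it has a unique zero, which depends continuously on $(v,r)$.

(ii) The bimodal update is continuous wherever the candidate value is nonzero. Start from $\xi_m=v_m$ and apply \eqref{eq:scaled} $N$ times. For $(v,r)$ near $(e,1)$, all candidates stay nonzero, and the last one exceeds $v_{m+N}$ in modulus. Hence the solution is continuous in $(v,r)$, and $\xi_{m+N}=v_{m+N}=-\xi_m$.
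\end{IEEEproof}

We also need the fact that a HIGS follows an input that is large compared with its increments.

\begin{lemma}\label{lem:track}
Consider one channel with $|e_k-e_{k-1}|\leq L$ for all $k$, where $L>0$, and let $b=(1+2/a)L$. Along a cycle, and along any solution started from $w_m=e_m$, we have $|d_k|\leq b$. Moreover, $d_k=0$ whenever $|e_k|\geq2b$.
\end{lemma}
\begin{IEEEproof}
If $|e_k|<b$, then $|d_k|<b$. If $e_k\geq b$, then $e_{k-1}>0$, so $w_{k-1}\geq0$ and $c_k>0$. In this case,
\[
d_k=\max\{0,d_{k-1}+e_k-e_{k-1}-ae_k\}\leq\max\{0,d_{k-1}-L\}.
\]
The case $e_k\leq-b$ is symmetric. Thus $|d_k|\leq\max\{b,|d_{k-1}|-L\}$ at every step. The first claim follows by induction or, for a cycle, by taking $k$ with the largest $|d_k|$. If $|e_k|\geq2b$, then the input has modulus at least $b$ during the last $\lceil b/L\rceil$ steps. Each of these steps reduces the modulus of the deficit by $L$ or leaves it at zero, so $d_k=0$.
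\end{IEEEproof}

\subsection{Construction of the plant}

\begin{lemma}\label{lem:alg}
Let $Y\in\mb C^p$ have linearly independent real and imaginary parts. For $U\in\mb C^p$, let $\gamma=\im(Y^*U)/\|Y\|^2$. Then $(X+j\gamma I)Y=U$ for a real symmetric matrix $X$ that depends continuously on $(U,Y)$.
\end{lemma}
\begin{IEEEproof}
Let $U'=U-j\gamma Y$, $F=[\re Y\ \ \im Y]$ and $E=[\re U'\ \ \im U']$. The identity $\im(Y^*U')=0$ says that $F^\top E$ is symmetric. With $F^+=(F^\top F)^{-1}F^\top$, the matrix
\[
X=EF^++(EF^+)^\top-(F^+)^\top F^\top EF^+
\]
is symmetric and satisfies $XF=E$.
\end{IEEEproof}

\begin{lemma}\label{lem:plant}
Suppose that \eqref{eq:ctrl} has a regular pumping cycle $(e,w)$, and let $\mc A=\{z\in Z_N\mid\hat e(z)\neq0\}$. Then, for every symmetric $G_0>0$, there is an undamped structure with $G(1)=G_0$ for which the closed loop has a solution
\begin{equation}\label{eq:grow}
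y_k=r^kv_k,\qquad r>1,\quad 0\neq v\in\mc P_N.
\end{equation}
The structure has at most $p(|\mc A|+1)$ modes, all at frequencies below $2\max_{z\in\mc A}\arg z$.
\end{lemma}
\begin{IEEEproof}
By regularity, the hypotheses are preserved under small changes of the coefficients $\hat e(z)$, $z\in\mc A$. Since $p\geq2$, we may assume that each of these coefficients has linearly independent real and imaginary parts. We define a plant for every $v$ near $e$ and then choose $v$ as a fixed point.

\medskip\noindent\textbf{Step 1 (one harmonic):} Let $\xi=\Phi(v,r)$ and $z=\exp(j\theta)\in\mc A$. Apply Lemma~\ref{lem:alg} to
\[
U=K\hat\xi(z),\qquad Y=\tfrac12(rz+1)\hat e(z),
\]
and denote the results by $X_z$ and $\gamma_z$. Since $z-1=j(z+1)\tan(\theta/2)$, at $(v,r)=(e,1)$ we have
\[
2\tan(\theta/2)\im(Y^*U)=\Pi(z)>0.
\]
Hence there are a closed ball $\mc B\subset\mc P_N\setminus\{0\}$ centered at $e$ and a number $r_0>1$ with the following property. On $\mc B\times[1,r_0]$, the map $\Phi$ is defined, $\xi$ and all $X_z$ are bounded, and all $\gamma_z$ lie between two positive constants.

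For $r>1$, write $s(rz)^2=\alpha+j\beta$. The real and imaginary parts of $s(rz)$ are positive, so $\beta>0$. As $r\downarrow1$, we have $\beta\to0$ and $\alpha\to-\tan^2(\theta/2)$. Define
\[
G_z(\zeta)=\frac{2}{\zeta+1}\Bigl[X_z+\frac{\gamma_z}{\beta}\bigl(s(\zeta)^2-\alpha\bigr)I\Bigr]^{-1}.
\]
At $\zeta=rz$, the bracket equals $X_z+j\gamma_zI$. Therefore,
\begin{equation}\label{eq:interp}
G_z(rz)K\hat\xi(z)=\hat e(z).
\end{equation}

All limits in the rest of the proof are taken as $r\downarrow1$ and are uniform in $v\in\mc B$. Let $S=X_z-(\gamma_z\alpha/\beta)I$. Then $(\beta/\gamma_z)S\to\tan^2(\theta/2)I$, so $S>0$ for $r$ close to $1$. Diagonalizing $S$ orthogonally and using \eqref{eq:g}, we see that $G_z$ is an undamped structure with $p$ modes whose frequencies tend to $\theta$. Also, $G_z(1)=S^{-1}\to0$. For $z'\in Z_N\setminus\{z\}$, the number $s(rz')^2-\alpha$ has a nonzero limit, and so $G_z(rz')\to0$.

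\medskip\noindent\textbf{Step 2 (the DC gain):} Set
\[
G(\zeta)=\sum_{z\in\mc A}G_z(\zeta)+\Bigl(G_0-\sum_{z\in\mc A}G_z(1)\Bigr)g_{r-1}(\zeta).
\]
For $r$ close to $1$, this is an undamped structure with $G(1)=G_0$, and it satisfies the stated bounds on the modes. By \eqref{eq:g}, $g_{r-1}(rz)\to0$ for all $z\in Z_N$.

\medskip\noindent\textbf{Step 3 (closing the loop):} Define $\Psi_r(v)\in\mc P_N$ to be the sequence with coefficients $G(rz)K\hat\xi(z)$, $z\in Z_N$. Here, both $G$ and $\xi$ depend on $v$. For fixed $r$ close to $1$, the map $\Psi_r$ is continuous on $\mc B$. By \eqref{eq:interp} and the limits above, $\Psi_r(v)\to e$. Hence $\Psi_r(\mc B)\subset\mc B$ for $r$ close to $1$, and Brouwer's theorem gives a fixed point $v\in\mc B$.

Take an admissible realization of the plant corresponding to this $v$, and let
\[
x_k=\sum_{z\in Z_N}\re\bigl[(rzI-A)^{-1}BK\hat\xi(z)(rz)^k\bigr].
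\]
This solves \eqref{eq:plant} with $u_k=r^kK\xi_k$ and $y_k=r^kv_k$. By \eqref{eq:scaled}, the sequence $r^k\xi_k$ solves the controller equation with input $y_k$.
\end{IEEEproof}

\subsection{Construction of pumping cycles}

The bound $1/a_i$ in Lemma~\ref{lem:step} is attained when one integrator step takes a nonzero state exactly to zero. The next construction raises the state slowly in the gain mode and then almost empties it in one step. The exponential shape of the rise makes the power have the same sign at all harmonics.

\begin{lemma}\label{lem:saw}
If $K$ is symmetric and the coupling condition fails, then \eqref{eq:ctrl} has a regular pumping cycle.
\end{lemma}
\begin{IEEEproof}
Choose $\tau_i\in\{0,1/a_i\}$ and $q\in\mb R^p$ with $q^\top\Lambda(\Theta)q<0$. We may assume that all entries $q_i$ are nonzero. Fix $\mu>1$ so close to $1$ that $\mu<1+a_i\mu$ for all $i$ and
\[
\sigma:=-\mu\,q^\top Kq-(1+\mu)\,q^\top K\Theta q>0.
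\]
Let $N\geq4$ be a large even integer and let $\epsilon=\mu^{1-N}$. Define a scalar sequence by $h_k=\mu^{k+1}$ for $-N\leq k\leq-1$ and $h_{k+N}=-h_k$. Then
\[
h_{-1}=1,\quad h_0=-\epsilon,\quad h_k=\mu h_{k-1}\quad(1\leq k<N).
\]
Define $e,w\in\mc P_N$ by $e_k=w_k=h_kq$ for $0\leq k<N$, with the following exceptions:
\begin{align*}
\tau_i=1/a_i:\quad&e_0^{[i]}=-q_i(1+\epsilon)/a_i;\\
\tau_i=0:\quad&e_0^{[i]}=w_0^{[i]}=q_ia_i\mu\epsilon,\\
&e_1^{[i]}=-q_i(1+1/a_i)\mu\epsilon.
\end{align*}
To check that this is a cycle, consider channel $i$ and divide its signals by $q_i$, so that $w_{-1}=1$.

\noindent\textbf{Case 1 ($\tau_i=1/a_i$):} We have $c_0=-\epsilon$, which lies between $0$ and $e_0$ for large $N$. The integrator mode gives $w_0=h_0$.

\noindent\textbf{Case 2 ($\tau_i=0$):} For large $N$, we have $c_0>1>e_0>0$, so the gain mode gives $w_0=e_0$. Next, $c_1=-\mu\epsilon$ lies between $0$ and $e_1$, so the integrator mode gives $w_1=h_1$.

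At each remaining step in either case, $c_k=(1+a_i\mu)h_{k-1}$ has the sign of $e_k=\mu h_{k-1}$ and a larger modulus. The gain mode therefore gives $w_k=h_k$. Hence $(e,w)$ is a cycle for both types of HIGS, and it is regular by Lemma~\ref{lem:reg}.

Let $z=\exp(j\theta)\in Z_N$ and $H=\mu z/(\mu-z)$. Summing a geometric series gives $\sum_{k=-N}^{-1}h_kz^{-k}=(1+\mu^{-N})H$. Therefore,
\[
\tfrac N2\hat w(z)=Hq+O(\epsilon),\qquad \tfrac N2\hat e(z)=Hq-\Theta q+O(\epsilon),
\]
where the constants do not depend on $N$ or $z$. Direct calculation gives
\begin{align*}
\re\bigl[(z-1)|H|^2\bigr]&=-\frac{\mu^2(1-\cos\theta)}{|\mu-z|^2},\\
\re\bigl[(z-1)\overline H\bigr]&=\frac{\mu(1+\mu)(1-\cos\theta)}{|\mu-z|^2}.
\end{align*}
Since $|H|\leq\mu/(\mu-1)$, it follows that
\[
\frac{N^2}{4}\Pi(z)=\frac{\sigma\mu(1-\cos\theta)}{|\mu-z|^2}+O(\epsilon).
\]
As $\pi/N\leq\theta<\pi$, the first term is at least a positive constant times $N^{-2}$. The second term is exponentially small in $N$. For large $N$, we conclude that $\Pi(z)>0$ for all $z\in Z_N$.
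\end{IEEEproof}

\begin{lemma}\label{lem:skew}
If $K\neq K^\top$, then \eqref{eq:ctrl} has a regular pumping cycle.
\end{lemma}
\begin{IEEEproof}
For real vectors $q_1,q_2$ and $Y=q_1+jq_2$, we have $\im(Y^*K^\top Y)=q_1^\top(K^\top-K)q_2$. Choose $Y$ with nonzero entries so that this number is negative. Let $N$ be large and even, and set $\nu=\pi/N$, $z=\exp(j\nu)$ and $e_k=\re(Yz^k)$. After an arbitrarily small change in the phases of the entries of $Y$, each channel satisfies $e_k\neq0$ and $e_k+ae_{k+1}\neq0$ for all $k$.

In the trimodal case, Lemma~\ref{lem:reg}(i) provides a regular cycle. In the bimodal case, consider one channel, let $m$ be the last step of a half-wave, and start from $w_m=e_m$. Lemma~\ref{lem:track}, with $L=O(\nu)$, shows that the deficit vanishes at the next peak of $|e_k|$. After the peak, $|e_k|$ is nonincreasing, so $|c_k|>|e_k|$ and the gain mode is active through step $m+N$. Thus $w_{m+N}=-w_m$, and we obtain a cycle. The candidate $c_{m+1}=e_m+ae_{m+1}$ is nonzero, and the later candidates in the half-wave have the sign of $e_k$. Hence the cycle is regular by Lemma~\ref{lem:reg}(ii).

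In both cases, Lemma~\ref{lem:track} gives $\hat w(z)=Y+O(\nu)$. The only harmonic of $e$ is $z$, and
\[
\Pi(z)=-\nu\im(Y^*K^\top Y)+O(\nu^2)
\]
is positive for large $N$.
\end{IEEEproof}

\subsection{Instability of the closed loop}

\begin{theorem}\label{thm:nec}
Suppose that \eqref{eq:ctrl} does not satisfy the coupling condition. Then it is not SANI with any storage function. Moreover, for every symmetric $G_0>0$, there is an undamped structure with $G(1)=G_0$ for which the closed loop has an exponentially growing solution of the form \eqref{eq:grow}.
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:saw} and~\ref{lem:skew}, there is a regular pumping cycle. The second claim follows from Lemma~\ref{lem:plant}. Along the cycle, summation by parts and \eqref{eq:power} give
\[
\langle e_k^\top K\Delta_k\rangle=-\tfrac12\sum_{z\in Z_N}\Pi(z)<0.
\]
The SANI inequality, summed over $2N$ steps, would make this mean nonnegative.
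\end{IEEEproof}

\begin{corollary}\label{cor:iff}
For the controller \eqref{eq:ctrl}, the following are equivalent.
\begin{enumerate}
\item The coupling condition holds.
\item The controller is SANI.
\item $K=K^\top>0$, and the loop is Lyapunov stable for every admissible plant satisfying \eqref{eq:dc}.
\item For some symmetric $G_0>0$, the loop is Lyapunov stable for every undamped structure with $G(1)=G_0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By Theorems~\ref{thm:sani} and~\ref{thm:stab}, 1) implies 2) and 3). Taking $G_0=\frac12K^{-1}$ shows that 3) implies 4). The solution \eqref{eq:grow} can be scaled to start arbitrarily close to the origin. Hence, by Theorem~\ref{thm:nec}, each of 2) and 4) implies 1).
\end{IEEEproof}

\begin{remark}\label{rem:two}
These results also cover mixing on both sides of the HIGS. Let $e_k=Ry_k$ and $u_k=Qw_k$, with $Q$ and $R$ invertible. This is the loop above with the plant $RGR^\top$ and the gain $K=R^{-\top}Q$, and the map $G\mapsto RGR^\top$ preserves both plant classes. In particular, $Q=R^\top$ gives $K=I$. Thus any positive definite gain $R^\top R$ satisfying the DC gain condition can be used if it is split between the sensors and the actuators.
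\end{remark}

\section{COUPLED MULTI-HIGS UNDER FAST SAMPLING}\label{sec:fast}

In this section, we express the coupling condition as a bound on the cross gains. We then show, for the trimodal HIGS, that resonances near the Nyquist frequency are not the cause of this bound.

\subsection{Coupling margin}

For $K=K^\top>0$ and $i\neq l$, define
\[
\psi_{il}=\frac{|K_{il}|}{\sqrt{K_{ii}K_{ll}}},\qquad \psi_\star(a)=\sqrt{1-\frac{1}{(1+a)^2}}.
\]

\begin{corollary}\label{cor:margin}
Let $K=K^\top>0$.
\begin{enumerate}
\item The coupling condition implies $\psi_{il}\leq\psi_\star(\min\{a_i,a_l\})$ for all $i\neq l$. For $p=2$, the converse holds.
\item If $a_i=a$ for all $i$, then the coupling condition holds if and only if
\[
\bigl\|K_{\mc I\mc I}^{-1/2}K_{\mc I\mc J}K_{\mc J\mc J}^{-1/2}\bigr\|\leq\psi_\star(a)
\]
for every partition of the channels into nonempty sets $\mc I$ and $\mc J$.
\end{enumerate}
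In both equivalences, strict inequalities correspond to the strict condition.
\end{corollary}
\begin{IEEEproof}
1) Let $t_i=\frac12+\tau_i$. The principal submatrix of $\Lambda(\Theta)$ on $\{i,l\}$ is positive semidefinite if and only if $\psi_{il}^2\leq4t_it_l/(t_i+t_l)^2$. This bound decreases with the ratio of the larger of $t_i,t_l$ to the smaller. The largest ratio is $1+2/\min\{a_i,a_l\}$, which gives the stated value.

2) The choices $\Theta=0$ and $\Theta=I/a$ give positive multiples of $K$. For any other choice, let $\mc I=\{i\mid\tau_i=1/a\}$. Then
\[
\Lambda(\Theta)=\begin{bmatrix}(1+2/a)K_{\mc I\mc I}&(1+1/a)K_{\mc I\mc J}\\(1+1/a)K_{\mc J\mc I}&K_{\mc J\mc J}\end{bmatrix}.
\]
The claim follows by a Schur complement, since $(1+2/a)/(1+1/a)^2=\psi_\star(a)^2$.
\end{IEEEproof}

The discrete integrator frequency is the continuous one multiplied by $T_s$ \cite{source}. With the continuous-time parameters fixed, each $a_i$ is therefore proportional to $T_s$. Since $\psi_\star(a)\sim\sqrt{2a}$ as $a\to0$, the margin has order $\sqrt{T_s}$. In particular, the coupling condition holds at every sampling rate if and only if $K$ is diagonal and positive definite.

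\subsection{Plants with few modes and bounded frequencies}

The cycle of Lemma~\ref{lem:saw} leads to a plant with many modes, spread up to the Nyquist frequency. The next result obtains the leading term $\sqrt{2a}$ of the margin from a cycle with only two input harmonics. A large slow oscillation holds one channel in the gain mode most of the time, while another channel integrates a faster oscillation.

\begin{theorem}\label{thm:slow}
For every $\delta>0$, there are constants $a_\delta,C_\delta>0$ with the following property. Consider a trimodal controller \eqref{eq:ctrl} with $K=K^\top>0$. Suppose that $a_i\leq a_\delta$ and $\psi_{il}^2\geq(2+\delta)a_i$ for some $i\neq l$. Then the structure in Theorem~\ref{thm:nec} can be chosen with at most $3p$ modes, all at frequencies below $C_\delta a_i$.
\end{theorem}
\begin{IEEEproof}
Let $(i,l)=(1,2)$, $a=a_1$ and $\psi=\psi_{12}$. If $D$ is diagonal and invertible and $(e,w)$ is a cycle, then so is $(De,Dw)$. Its power with the gain $K$ equals the power of $(e,w)$ with the gain $DKD$. Hence, in constructing a pumping cycle, we may assume that $K_{11}=K_{22}=1$ and $K_{12}=\psi\in(0,1)$.

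Fix $\eta\in(0,\frac12)$ with $(2+\delta)(1-\eta)>2(1+\eta^2)$. Let $m$ be the largest even integer with $am\leq\eta/12$. For small $a$, we have $m\geq2$ and $\theta:=\pi/m\leq24\pi a/\eta$. Let $M$ be a large odd integer, and set $N=mM^2$ and $\nu=\pi/N$. Consider the input $e\in\mc P_N$ given by
\begin{align*}
e_k^{[1]}&=\sin\theta k+\eta\cos\nu k,\\
e_k^{[2]}&=(\psi/\theta)\cos\theta k-M\sin\nu k,
\end{align*}
with all other entries zero. By Lemma~\ref{lem:reg}, it belongs to a regular cycle $(e,w)$. Below, $O(\cdot)$ refers to $M\to\infty$ with the other parameters fixed.

\medskip\noindent\textbf{Step 1 (channel 1):} We omit the channel index in this step. The input takes both signs in any $2m$ consecutive steps. We always have $|w_k|\leq|w_{k-1}|+a|e_k|$, and $|w_k|\leq a|e_k|$ if $w_{k-1}e_k\leq0$. Since $|e_k|\leq\frac32$,
\begin{equation}\label{eq:small}
|w_k|\leq3am\leq\eta/4.
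\end{equation}
In the integrator and gain modes, $e_k\Delta_k\leq ae_k^2$. In the zeroing mode with $e_k\neq0$, the inputs $e_{k-1}$ and $e_k$ have opposite signs, and so
\[
e_k\Delta_k\leq|e_ke_{k-1}|\leq\tfrac14(e_k-e_{k-1})^2\leq\theta^2.
\]
Summation by parts now gives
\begin{equation}\label{eq:loss}
\langle w_k(e_{k+1}-e_k)\rangle\geq-\tfrac a2(1+\eta^2)-\theta^2.
\end{equation}

\medskip\noindent\textbf{Step 2 (channel 2):} The increments of $e^{[2]}$ are at most $\psi+M\nu\leq2$ in modulus for large $M$. By Lemma~\ref{lem:track}, the deficit is $O(1)$, and it vanishes unless $|\sin\nu k|=O(1/M)$. Hence
\begin{equation}\label{eq:def2}
\bigl\langle|e_k^{[2]}-w_k^{[2]}|\bigr\rangle=O(1/M).
\end{equation}

\medskip\noindent\textbf{Step 3 (power):} For a harmonic component $f$ of $e$, let $J_{il}=\langle w_k^{[i]}(f_{k+1}^{[l]}-f_k^{[l]})\rangle$. By \eqref{eq:power},
\[
\tfrac12\Pi=J_{11}+\psi J_{12}+\psi J_{21}+J_{22}.
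\]
At the frequency $\nu$, \eqref{eq:small} gives $J_{11}=O(\nu)$ and $J_{12}\geq-\eta M\nu/4$. By \eqref{eq:def2} and $M^2\nu=\theta$,
\begin{align*}
J_{21}&=\tfrac12\eta M\sin\nu+O(\nu),\\
J_{22}&=-\tfrac12M^2(1-\cos\nu)+O(\nu)=O(\nu).
\end{align*}
Thus $\frac12\Pi\geq\psi\eta M\nu/4-O(\nu)$, which is positive for large $M$.

At the frequency $\theta$, the term $J_{11}$ differs from the left side of \eqref{eq:loss} by $O(\nu)$. Also, \eqref{eq:small} gives $J_{12}\geq-\psi\eta/4$, and \eqref{eq:def2} gives
\begin{align*}
J_{21}&=\frac{\psi\sin\theta}{2\theta}+O(1/M),\\
J_{22}&=-\frac{\psi^2(1-\cos\theta)}{2\theta^2}+O(1/M).
\end{align*}
Using $1-\cos\theta\leq\theta^2/2$, we find that $\frac12\Pi$ is at least
\[
\frac{\psi^2}{4}\Bigl(\frac{2\sin\theta}{\theta}-1-\eta\Bigr)-\frac a2(1+\eta^2)-\theta^2-O(1/M).
\]
Recall that $\psi^2\geq(2+\delta)a$ and $\theta\leq24\pi a/\eta$. By the choice of $\eta$, the sum of the first three terms is positive whenever $a\leq a_\delta$, where $a_\delta$ depends only on $\delta$. The cycle is then pumping for large $M$. Lemma~\ref{lem:plant}, with $|\mc A|=2$, gives the result with $C_\delta=48\pi/\eta$.
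\end{IEEEproof}

In physical units, these modes lie below $C_\delta a_i/T_s$. This bound does not change as the sampling rate increases with the continuous-time parameters fixed.

\section{APPLICATION: TWO-CHANNEL CONTROLLERS}\label{sec:app}

\subsection{The dual-stage force sensor controller}

The controller implemented in \cite{source} runs at $50~\mathrm{kHz}$, with $(\kappa_1,\kappa_2)=(2.81,6.25)$ and $(\omega_1,\omega_2)=(0.174,0.532)$. The smaller rate is $a_1\approx0.0619$, so the coupling margin is $\psi_\star\approx0.336$. Thus, stability for all admissible plants satisfying \eqref{eq:dc} is retained for symmetric cross gains up to $|K_{12}|\approx1.41$, and for no larger value. With the same continuous-time parameters, the margin is $0.111$ at $500~\mathrm{kHz}$ and $0.035$ at $5~\mathrm{MHz}$. These numbers concern the whole class of plants, and they do not predict the behavior of that particular device.

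The same margins apply to a static decoupler $K=\rho G_0^{-1}$ with $0<\rho<1$. Every plant with $G(1)=G_0$ then satisfies \eqref{eq:dc}, and $K$ has the same normalized cross gain as $G_0$. If this value exceeds $\psi_\star$, then for each $\rho$, Theorem~\ref{thm:nec} gives a structure with DC gain exactly $G_0$ for which the loop is unstable. Splitting the decoupler as in Remark~\ref{rem:two} restores the guarantee.

\subsection{A first-order example}

For the bimodal HIGS, instability can be checked by hand. Let $a_1=a_2=0.1$ and
\[
K=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad C=\begin{bmatrix}20.1\\-5\end{bmatrix},
\]
with $A=-0.995052$ and $B=0.001\,C^\top$. The plant is asymptotically stable and is admissible with $P=1995.052$. The largest eigenvalue of $G(1)K$ is $657.02/1995.052<0.33$, so \eqref{eq:dc} holds. However, $\psi_{12}=0.5$ exceeds $\psi_\star(0.1)\approx0.417$.

The closed loop has the solution
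\[
x_k=(-1.01)^k,\qquad w_k=\begin{bmatrix}1.01&-5\end{bmatrix}^\top x_k.
\]
Indeed, the first candidate value is $(-1+2.01)x_k$, so the first channel is in the integrator mode. The second candidate is $(5/1.01-0.5)x_k$, whose sign is opposite to that of the input $-5x_k$. Hence the second channel is in the gain mode. Finally, $BKw_k=-0.014948\,x_k$, which gives $x_{k+1}=-1.01\,x_k$.

\section{CONCLUSION}\label{sec:con}

This paper characterizes the invertible gain matrices for which a bimodal or trimodal discrete-time multi-HIGS is SANI. The same matrices are exactly those for which the DC gain condition guarantees Lyapunov stability with every admissible plant. For any other invertible gain, there are sampled undamped structures of arbitrarily small DC gain for which the loop diverges exponentially. With fixed continuous-time parameters, the permissible cross gain decreases as $\sqrt{T_s}$, so only diagonal gains retain the guarantee at every sampling rate. When the coupling condition holds but is not strict, we have proved only Lyapunov stability. Asymptotic stability in that boundary case, and a bimodal version of Theorem~\ref{thm:slow}, are left open.

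\end{document}
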